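\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EVR}{\mathit{EVR}_L}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\op}[1]{\mathsf{open}_{#1}}
\newcommand{\cl}[1]{\mathsf{close}_{#1}}
\newcommand{\blank}{\mathsf{blank}}

\title{On the Undecidability of Equality Loop Check Completeness\\
under Full Redundancy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced SLD resolution (RSLD) removes redundant atoms from resolvents. This
makes the equality loop check $\EVR$ complete for several classes of function
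free programs. We show that no decidable criterion describes all the programs
for which this happens. If every resolvent is reduced as far as possible,
completeness of $\EVR$ under the leftmost rule is undecidable, already for
programs made of two left-linear clauses without function symbols or constants.
The same holds under the queue rule, once clauses are added which leave the
non-recursive atoms unchanged. These results come from an algebraic one: it is
undecidable whether two linear Datalog rules, of unrestricted arity, generate a
finite monoid up to equivalence of conjunctive queries. We also show that the
Burnside property fails for these monoids. In consequence, there is a
two-clause program for which $\EVR$ is incomplete, although it prunes every
infinite fully reduced leftmost derivation whose sequence of clauses is
ultimately periodic. The proof builds resolvents which test their own
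structure at every scale, and which become redundant when a test finds a fault.
\end{abstract}

\section{Introduction}

A top-down interpreter may run forever even on a program without function
symbols. Loop checks try to prevent this without storing tables of answers,
by cutting a derivation when its goals repeat in some sense. A check is
\emph{complete} for a program if it cuts every infinite derivation. Bol, Apt
and Klop (1991) proved that, under the leftmost selection rule, no sound check
which is independent of the program is complete for all function free
programs. They and later authors therefore looked for classes of programs on
which particular checks are complete.

The most elementary of these checks is $\EVR$, which waits for a resultant to
recur up to renaming. It is defeated as soon as resolvents keep growing.
Ferrucci, Pacini and Sessa (1995) attacked this weakness by \emph{goal
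reduction}, a variant of the condensing of Joyner (1976), which deletes atoms
implied by the rest of the goal. They found several classes of programs for
which $\EVR$ becomes complete in the resulting RSLD resolution. Later they
showed that reduction can also destroy completeness, and that for function free
programs this never happens under \emph{stack-queue} scheduling rules with
priority reduction (Ferrucci et al.\ 2001). These rules include the leftmost
rule and the queue rule.

For such rules, then, reduction can only enlarge the set of function free
programs on which $\EVR$ is complete. The natural question is which set is
obtained when reduction is used to the full. We prove that this set is
undecidable. Under the leftmost rule it is enough to consider two clauses of
the form
\[
p(\bar x)\longleftarrow p(\bar y),E,
\]
where $\bar x$ consists of distinct variables and $p$ does not occur in $E$.
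Without reduction the question is trivial for these programs, since $\EVR$ is
complete exactly when every $E$ is empty. So the whole difficulty is created
by redundancy elimination. We also prove that incompleteness need not be
witnessed by any derivation which ends by repeating a fixed sequence of
clauses.

Both results have an algebraic form. Linear clauses can be multiplied by
unfolding, and up to equivalence they form a monoid of operators on relations,
as in the theory of Ioannidis and Wong (1991). We show that completeness of
$\EVR$ amounts to finiteness of the monoid generated by the program. For
finitely generated monoids of rational matrices, finiteness is decidable, and
it follows from finiteness of all cyclic submonoids (McNaughton and Zalcstein
1975; Mandel and Simon 1977). The latter implication is the \emph{Burnside
property}. Both facts also hold for matrices over the tropical semiring of
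natural numbers (Simon 1978), whereas finiteness is undecidable for automaton
semigroups (Gillibert 2014). We prove that both fail for monoids generated by
two linear clauses.

The closest earlier results concern \emph{boundedness} of Datalog programs,
which is undecidable in several forms and under strong syntactic restrictions
(Vardi 1988; Gaifman et al.\ 1993; Hillebrand et al.\ 1995; Marcinkowski
1999). Uniform boundedness asks that every long unfolding be \emph{subsumed} by
a short one. Finiteness asks that it be \emph{equivalent} to a short one, and
this is strictly stronger (Example~\ref{ex:bounded}). The difference matters
for the proof. For boundedness, one unfolding can serve as a device which
finds errors in another. For finiteness, every long unfolding must be mapped
into a small part of itself, and the atoms of the device must be folded away
too.

Section~\ref{s:red} relates completeness to finiteness.
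Section~\ref{s:words} spreads the run of a counter machine over the scales of
a word. Section~\ref{s:lanes} contains the central construction, in which the
word is written on seven parallel lanes that test one another.
Section~\ref{s:clauses} turns lanes into clauses, and
Section~\ref{s:main} states and proves the final results. Three ideas are
borrowed. The layout of our words is that of Toeplitz sequences (Jacobs and
Keane 1969). Holding one machine configuration in each row of a hierarchy is
inspired by the work of Kari (2007) on tilings of the hyperbolic plane. The use
of a large base, which leaves room to check its own digits, comes from
self-simulating tilings (Durand et al.\ 2012).

\section{Full reduction, linear programs and $\EVR$ completeness}\label{s:red}

All programs and goals in this paper are function free. Goals are lists of
atoms, $\#G$ is the length of $G$, and $var(G)$ is its set of variables. Both
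the \emph{leftmost rule} and the \emph{queue rule} rewrite the first atom of
the goal. The former puts the body of the applied clause at the front, and the
latter puts it at the end. We recall the notions of Ferrucci et al.\ (1995,
2001).

\begin{definition}[reduction]
Let $X$ be a set of variables. A goal $N$ is a \emph{reduced goal} of $G$ up to
$X$, written $G\gg N$, if $N$ is obtained by deleting atoms from $G$, and some
substitution which fixes $var(N)\cup X$ maps every deleted atom into $N$. The
goal $G$ is \emph{irreducible} up to $X$ if no such reduction deletes an atom.
\end{definition}

In priority reduction, a surviving atom is also advanced to the place of the
first atom that it eliminates, if that place is earlier. Our proofs apply to
both versions.

An \emph{RSLD derivation} is a sequence
$G_0\gg N_0\longrightarrow G_1\gg N_1\longrightarrow\cdots$. Here $G_{n+1}$ is
a resolvent of $N_n$ with unifier $\theta_n$, and $G_n$ is reduced up to the
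variables of $G_0\theta_0\cdots\theta_{n-1}$. The check $\EVR$ \emph{prunes}
the derivation if the pairs $(G_0\theta_0\cdots\theta_{n-1},N_n)$ for two
different values of $n$ are variants, goals being compared as lists.

\begin{definition}[reduction completeness]
An RSLD derivation is \emph{fully reduced} if every $N_n$ is irreducible up to
the variables of $G_0\theta_0\cdots\theta_{n-1}$. The check $\EVR$ is
\emph{reduction complete} for a program with respect to a rule if it prunes
every infinite fully reduced derivation in that program via that rule.
\end{definition}

Two goals are \emph{equivalent up to $X$} if each can be mapped into the other
by a substitution which fixes $X$. The following fact is standard (Chandra and
Merlin 1977).

\begin{property}\label{p:min}
If $N$ is irreducible up to $X$ and equivalent to $G$ up to $X$, then
$\#N\le\#G$.
\end{property}

\begin{proof}
Composing the two substitutions gives a substitution $\phi$ which maps $N$
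into itself. It acts on the finite set of terms of $N$, so some power $\tau$
of it is idempotent on these terms. Keeping one copy of each atom of $N\tau$
is then a reduction of $N$. Hence $N$ has no repeated atoms and $\phi$
permutes them. So the map from $N$ to $G$ is injective on atoms.
\end{proof}

\subsection{Linear programs and their monoids}

\begin{definition}[linear programs]
A \emph{linear clause} has the form $p(\bar x)\longleftarrow p(\bar y),E$, where
$\bar x$ is a tuple of distinct variables, $\bar y$ is a tuple of variables,
and $p$ does not occur in $E$. We call $p(\bar y)$ its \emph{recursive atom}. A
\emph{linear program} $P$ is a finite set of linear clauses with the same
predicate $p$. The program $P^+$ is obtained by adding the \emph{idle clause}
$q(\bar z)\longleftarrow q(\bar z)$, with distinct variables $\bar z$, for
every other predicate $q$ of $P$.
\end{definition}

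The \emph{product} $cc'$ is obtained by unfolding the recursive atom of $c$
with $c'$. The empty product is $p(\bar x)\longleftarrow p(\bar x)$. A
\emph{homomorphism} from $c$ to $c'$ is a substitution which maps head to head,
recursive atom to recursive atom, and the other atoms of $c$ to atoms of $c'$.
Two clauses are \emph{equivalent} if there are homomorphisms in both
directions. Equivalence is decidable and is compatible with products.

\begin{definition}[monoid of a program]
$S(P)$ is the monoid of equivalence classes of products of clauses of $P$. It
is a \emph{torsion} monoid if each element has finitely many distinct powers.
\end{definition}

\begin{example}\label{ex:bounded}
Let $P$ consist of
\[
c_1=p(x,y)\longleftarrow p(z,u),e(x,u),\qquad
c_2=p(x,y)\longleftarrow p(y,y).
\]
There are homomorphisms from $c_1$ to $c_1c_2$, from $c_2$ to $c_2^2$, and from
$c_1^2$ to $c_1^3$. So every product of at least four clauses is subsumed by a
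shorter one, and $P$ is uniformly bounded. However, $(c_1c_2)^n$ is
\[
p(x,y)\longleftarrow p(u_n,u_n),e(u_{n-1},u_n),\dots,e(u_1,u_2),e(x,u_1).
\]
These clauses are pairwise inequivalent, so $S(P)$ is infinite.~$\square$
\end{example}

\subsection{Completeness and finiteness}

\begin{lemma}[completeness lemma]\label{l:compl}
Let $P$ be a linear program.
\begin{enumerate}
\item[i)] If $S(P)$ is finite, $\EVR$ prunes every infinite fully reduced
derivation in $P^+$, and hence in $P$, however the atoms are selected.
\item[ii)] If $S(P)$ is a torsion monoid, $\EVR$ prunes every infinite fully
reduced leftmost derivation in $P$ whose sequence of clauses is ultimately
periodic.
\item[iii)] If $S(P)$ is infinite, let $\bar a$ be a tuple of distinct new
constants. Then $p(\bar a)$ has an infinite unpruned fully reduced derivation in
$P$ via the leftmost rule, and one in $P^+$ via the queue rule.
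\end{enumerate}
\end{lemma}

\begin{proof}
Heads have distinct variables. So, up to renaming, no step instantiates a
variable of the goal, and all reductions are up to $X=var(G_0)$.

i) No step increases the number of $p$-atoms. Hence, from some $N_m$ on, no
reduction deletes a $p$-atom. For $n\ge m$, let $U_n$ be obtained from $N_m$ by
rewriting $p$-atoms as the derivation does, but without reductions.

By induction, $N_n$ and $U_n$ have the same $p$-atoms and are equivalent by
substitutions which fix $X$ and these atoms. Indeed, an idle step does not
change the set of atoms, and a reduction fixes all surviving variables.
Rewriting a $p$-atom adds the same atoms to both goals, and their variables are
new or belong to that $p$-atom.

Now $U_n$ is obtained from $N_m$ by replacing each $p$-atom with the
corresponding instance of the body of a product. Each product is equivalent to
one with at most $l$ body atoms, where $l$ depends only on $P$. By
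Property~\ref{p:min}, $\#N_n\le l\cdot\#N_m$. As there are no function
symbols, the pairs $(G_0,N_n)$ fall into finitely many classes of variants, and
the derivation is pruned.

ii) Choose $N_m$ as above. From then on the descendant of its first atom
remains first, and is the only atom rewritten. The products which occur in
$U_n$ are prefixes of an ultimately periodic sequence, so they lie in finitely
many classes. The same bound follows.

iii) Consider the finite sequences of clauses whose prefixes have pairwise
inequivalent products. They form a finitely branching tree. This tree is
infinite, since it contains a shortest representative of each element of
$S(P)$. By K\"onig's lemma it has an infinite branch.

Apply the clauses of this branch to $p(\bar a)$ via the leftmost rule, with
full reductions. The only $p$-atom is never deleted and remains first. As in
i), $N_n$ is equivalent to the body of the $n$-th product, with $\bar a$ in
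place of the head variables. If two such resolvents were variants, the two
products would be equivalent. So the derivation is not pruned.

Via the queue rule, apply the same clauses to the $p$-atom and idle clauses to
the other atoms. An idle step rotates an irreducible goal and moves the
$p$-atom one place forward. Thus the $p$-atom is rewritten infinitely often.
Resolvents between two successive rewritings differ in its position, and
resolvents separated by a rewriting are inequivalent. Again the derivation is
not pruned.
\end{proof}

\section{Counter machines and layered words}\label{s:words}

Fix a deterministic two-counter machine $\M$. Each transition has a source
state, a target state and an operation $\mathit{inc}_\kappa$,
$\mathit{dec}_\kappa$ or $\mathit{zero}_\kappa$, with $\kappa\in\{1,2\}$. The
operation $\mathit{dec}_\kappa$ is enabled when counter $\kappa$ is positive,
and $\mathit{zero}_\kappa$ when it is zero. The machine starts in its initial
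state with both counters zero, and halts when no transition is enabled.
Halting is $\Sigma^0_1$-complete (Minsky 1967).

\subsection{Towers}

We encode each step of $\M$ by an infinite row. It will be essential that
local conditions \emph{force} every row to have a period which is a power of
two. Counter $\kappa$ uses two \emph{tracks}, $\kappa^+$ and $\kappa^-$. Each
track marks a residue class modulo a power of two, and the counter is the
difference of the two exponents. We say that $\mathit{inc}_\kappa$
\emph{halves} track $\kappa^+$, and that $\mathit{dec}_\kappa$ halves track
$\kappa^-$.

\begin{definition}[cells]
A \emph{cell} is a tuple $\gamma=(\iota,\mu,\mu',\beta)$. Here $\iota$ is a
transition, $\mu$ and $\mu'$ assign a bit to each track, $\beta$ is a bit, and:
\begin{enumerate}
\item[i)] $\mu'_{\kappa^+}\le\mu'_{\kappa^-}$ for $\kappa=1,2$;
\item[ii)] if $\iota$ halves track $h$, then $\mu'_h=\mu_h\beta$, and $\mu'$
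agrees with $\mu$ on the other tracks;
\item[iii)] if $\iota$ performs $\mathit{zero}_\kappa$, then $\mu'=\mu$,
$\beta=0$ and $\mu_{\kappa^+}=\mu_{\kappa^-}$.
\end{enumerate}
The cell is \emph{initial} if $\iota$ leaves the initial state and all bits of
$\mu$ are $1$. The set of cells is denoted by $\Gamma$. For a second cell
$\tilde\gamma=(\tilde\iota,\tilde\mu,\tilde\mu',\tilde\beta)$ we write:
\begin{itemize}
\item $\Hor(\gamma,\tilde\gamma)$ if $\tilde\iota=\iota$ and, when $\iota$
halves $h$, $\tilde\beta\equiv\beta+\mu_h\pmod 2$;
\item $\Ver(\gamma,\tilde\gamma)$ if $\tilde\iota$ leaves the target state of
$\iota$ and $\tilde\mu=\mu'$.
\end{itemize}
\end{definition}

\begin{definition}[towers]
Let $s\ge3$ be odd. A \emph{row} is a map $\tau:\Z\to\Gamma$ with
$\Hor(\tau(n),\tau(n+1))$ for all $n$. A \emph{tower} of height $K\le\infty$ is
a sequence of rows $\tau_k$, $0\le k<K$, such that $\tau_0$ consists of initial
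cells and $\Ver(\tau_k(sn+1),\tau_{k+1}(n))$ holds whenever $k+1<K$ and
$n\in\Z$.
\end{definition}

\begin{lemma}[tower lemma]\label{l:tower}
Every row of a tower has a period which is a power of two. A tower of height
$K$ exists if and only if $\M$ can make $K$ steps.
\end{lemma}

\begin{proof}
All cells of $\tau_k$ have the same transition $\iota_k$. Let $M_h$ be the set
of positions of this row where $\mu_h=1$. We maintain the following invariant.
The sequence $\iota_0,\dots,\iota_{k-1}$ is a run of $\M$, each $M_h$ is a
residue class modulo some $2^{\nu_h}$, $M_{\kappa^+}\subseteq M_{\kappa^-}$,
and counter $\kappa$ has value $\nu_{\kappa^+}-\nu_{\kappa^-}$ after the run.
For $k=0$ this holds with all $M_h=\Z$.

Given such sets and a transition $\iota$ from the current state, we claim that
a row exists exactly when $\iota$ is enabled. For $\mathit{zero}_\kappa$, the
only requirement is $M_{\kappa^+}=M_{\kappa^-}$. If $\iota$ halves $h$, the bit
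$\beta$ changes exactly after each element of $M_h$. There are two such
sequences of bits, both of period $2^{\nu_h+1}$. They make $\mu'_h$ mark one
or the other of the two classes modulo $2^{\nu_h+1}$ contained in $M_h$. For
$\mathit{inc}_\kappa$, both choices satisfy i). For $\mathit{dec}_\kappa$, one
of the two classes must contain $M_{\kappa^+}$, which happens exactly when
$\nu_{\kappa^+}>\nu_{\kappa^-}$. This proves the claim.

In each case the row has a period which is a power of two, and $\mu'$ encodes
the updated counters. Since $s$ is odd, the preimage of a class modulo $2^\nu$
under $n\mapsto sn+1$ is a class modulo $2^\nu$. So the invariant passes to the
next row.
\end{proof}

\subsection{Letters and faulty pairs}

A tower will be written as a single word, with row $k$ at the positions
$s^km$ such that $s\nmid m$. Each letter also records the last two digits of
$m$ in base $s$.

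\begin{definition}[letters and faulty pairs]
A \emph{letter} is a triple $(e,i,\gamma)$ with $0\le e<s$, $0<i<s$ and
$\gamma\in\Gamma$. It has \emph{digit} $i$, \emph{upper digit} $e$ and
\emph{address} $se+i$. Let $r\in\{1,2\}$. An ordered pair of letters
$(e,i,\gamma)$, $(e',i',\gamma')$ is \emph{faulty at distance $r$} if
$i\ne s-r$ and one of the following requirements fails.
\begin{enumerate}
\item[(H)] If $i'\ne r$, then $se'+i'\equiv se+i+r\pmod{s^2}$. Moreover, in
this case, $\Hor(\gamma,\gamma')$ holds if $i+r>s$, and $\gamma=\gamma'$ holds
otherwise.
\item[(V)] If $i'=r$ and $e'\ne0$, then $i=e'$. If $i'=r$ and $e'=1$, then also
$\Ver(\gamma',\gamma)$ holds.
\end{enumerate}
\end{definition}

A \emph{test} $\theta$ is a triple $(r_\theta,A_\theta,B_\theta)$, where
$r_\theta\in\{1,2\}$ and $A_\theta,B_\theta$ are sets of letters. Few tests
suffice to find all faults.

\begin{property}\label{p:tests}
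One can compute a family of $T\le 6|\Gamma|^2+12\lceil\log_2s\rceil$ tests such
that a pair is faulty at distance $r$ if and only if it belongs to
$A_\theta\times B_\theta$ for some $\theta$ with $r_\theta=r$.
\end{property}

\begin{proof}
Fix $r$. Each premise in the definition concerns only one of the two letters.
The congruence in (H) compares two numbers below $s^2$, one determined by each
letter. It fails exactly when some binary position holds $0$ in one number and
$1$ in the other. This takes at most $4\lceil\log_2s\rceil$ tests. Likewise the
equation in (V) takes at most $2\lceil\log_2s\rceil$. The conditions on cells
take at most $2|\Gamma|^2$ tests for (H), by fixing $\gamma$, $\gamma'$ and the
truth value of $i+r>s$, and at most $|\Gamma|^2$ for (V).
\end{proof}

From now on we fix $s$ and such a family, with
\[
s\equiv1\pmod{14},\qquad s>28T+2.
\]
By Property~\ref{p:tests}, a suitable $s$ can be computed from $\M$.

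\begin{definition}[admissible and canonical words]
A \emph{word} $w$ is a map from an interval of $\Z$ to letters. It is
\emph{admissible} if, whenever $s\nmid t$, the letter $w(t)$ has digit
$t\bmod s$ and an initial cell. We write $w_k(m)=w(s^km)$. The \emph{canonical
word} of an infinite tower is defined on the positive integers by
\begin{equation}\label{e:can}
w_k(m)=\bigl(\lfloor m/s\rfloor\bmod s,\ m\bmod s,\
\tau_k(\lfloor m/s\rfloor)\bigr)\qquad\text{for }s\nmid m.
\end{equation}
\end{definition}

A canonical word is admissible. In a general admissible word, the letters at
multiples of $s$ are arbitrary.

\begin{property}\label{p:nofault}
In a canonical word, no pair $w_k(m)$, $w_k(m+r)$ is faulty at distance $r$.
\end{property}

\begin{proof}
If $s\mid m+r$, the first letter has digit $s-r$, and the pair is not faulty.

If $s\mid m$, the second letter has digit $r$, upper digit $e'=(m/s)\bmod s$
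and cell $\tau_k(m/s)$. Only (V) applies. If $e'\ne0$, the first letter is
$w_{k+1}(m/s)$ and has digit $e'$. If $m/s=sn+1$, its cell is $\tau_{k+1}(n)$,
as required.

Otherwise both letters are given by (\ref{e:can}), and only (H) applies. The
addresses differ by $r$ modulo $s^2$. The cells are consecutive in $\tau_k$ if
$(m\bmod s)+r>s$, and equal otherwise.
\end{proof}

\section{Lanes and probes}\label{s:lanes}

Reduction can shorten a long chain of atoms by detaching a piece and laying it
over another part of the goal. We shall arrange that only special pieces,
called \emph{probes}, can be detached, and that in a canonical word they fit
nowhere. In a word with a fault, some probe should fit over a faulty pair.

Two difficulties arise. First, a probe for a fault of $w_k$ has length at least
$s^k$, so its presence must be deduced from correctness at smaller scales. The
upper digits in $w_{k-1}$ serve this purpose. Second, these upper digits differ
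between the probe and the place where it should fit. We therefore write the
word on several lanes. A lane hides the upper digits while it shows a probe,
and the other lanes carry them in the meantime.

\subsection{Showing a word on seven lanes}

A \emph{role} is a residue modulo $7$. Number the pairs $(\theta,\rho)$ of a
test and a role by $g=1,\dots,7T$, and put $d(\theta,\rho)=4g-1$. For
$0\le u\le r_\theta$, we say that the digit $d(\theta,\rho)+u$ is
\emph{reserved for} the role $\rho+u$. Its \emph{mark} is $\op\theta$ if $u=0$,
$\cl\theta$ if $u=r_\theta$, and $\blank$ otherwise. These marks form a
\emph{probe} for $\theta$.

Each digit is reserved for at most one role. The digits $1$ and $2$ are not
reserved. Neither is the digit $d(\theta,\rho)+r_\theta+1$ which follows a
probe, and this digit lies strictly between $1$ and $s$.

\begin{definition}[lanes]
In role $\rho$, the letter $(e,i,\gamma)$ is \emph{shown} as the following
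\emph{symbol}:
\begin{enumerate}
\item[i)] the mark of $i$, if $i$ is reserved for $\rho$;
\item[ii)] otherwise the \emph{partial} symbol $(\rho,*,i,\gamma)$, if $e$ is
reserved for $\rho-i$;
\item[iii)] otherwise the \emph{full} symbol $(\rho,e,i,\gamma)$.
\end{enumerate}
For $0\le j<7$, \emph{lane $j$} of a word $w$ is the sequence $X_j$, where
$X_j(t)$ is $w(t)$ shown in role $t+j$.
\end{definition}

At any position, at most two lanes show a symbol which is not full. Hence any
three positions are all full in some lane.

We write $x\sqsubseteq x'$ if $x=x'$, or if $x'=(\rho,e,i,\gamma)$ is full and
$x$ is $\blank$ or $(\rho,*,i,\gamma)$. A full symbol is said to be in
$A_\theta$ or $B_\theta$ if its letter is.

\begin{definition}[matches]
Lane $j$ of $w$ has a \emph{match} if there are a lane $j'$, positions $t,t'$,
an integer $D\ge1$ and tests $\theta,\theta'$ such that:
\begin{enumerate}
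\item[i)] $X_j(t)=\op\theta$, and $X_{j'}(t')$ is a full symbol in $A_\theta$;
\item[ii)] $X_j(t+D)=\cl{\theta'}$, and $X_{j'}(t'+D)$ is a full symbol in
$B_{\theta'}$;
\item[iii)] $X_j(t+\delta)\sqsubseteq X_{j'}(t'+\delta)$ for $0<\delta<D$.
\end{enumerate}
\end{definition}

The two marks need not belong to the same probe, since our clauses will not be
able to require this.

\subsection{Canonical words have no matches}

\begin{lemma}[no match lemma]\label{l:nomatch}
No lane of a canonical word has a match.
\end{lemma}

\begin{proof}
Suppose there is a match, with the notation of the definition. Write $t=s^km$
and $t'=s^km'$, where $s$ does not divide both $m$ and $m'$.

We first show that $s^k\mid D$. This is clear for $k=0$, so let $k>0$. The
letters at $t+1$ and $t'+1$ have the unreserved digit $1$, and are not shown as
marks. Hence $D>1$, and iii) with $\delta=1$ gives $t+j\equiv t'+j'\pmod 7$. If
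$s^k\nmid D$, the letters at $t+D$ and $t'+D$ have the same digit, and they are
shown in the same role. Then $X_{j'}(t'+D)$ is the same mark as $X_j(t+D)$,
contrary to ii).

So $D=s^kD'$. Put $Y(u)=X_j(t+s^ku)$ and $Y'(u)=X_{j'}(t'+s^ku)$. These symbols
show $w_k(m+u)$ and $w_k(m'+u)$. Since $s\equiv1\pmod7$, their roles increase
by one when $u$ does.

\medskip\noindent\underline{First case} ($s\mid m$, and so $s\nmid m'$).
The symbols $Y(1)$ and $Y(2)$ are not marks, and have digits $1$ and $2$. So
$D'\ge3$, and by iii) the symbols $Y'(1)$ and $Y'(2)$ also have digits $1$ and
$2$. As $m'+1\not\equiv1\pmod s$, the first fact forces $s\mid m'+1$. But then
$Y'(2)$ has digit $1$, a contradiction.

\medskip\noindent\underline{Second case} ($s\nmid m$).
Let $r=r_\theta$. Now $Y(0),\dots,Y(r)$ is a probe for $\theta$, while $Y(r+1)$
is not a mark and has a digit other than $1$. Hence $D'=r$ or $D'\ge r+2$.

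If $D'=r$, then $\theta'=\theta$, and the pair $w_k(m')$, $w_k(m'+r)$ is
faulty. This contradicts Property~\ref{p:nofault}.

If $D'\ge r+2$, then iii) shows that $Y'(r)=\cl\theta$ and that $Y'(r+1)$ has
a digit other than $1$. The latter fact gives $s\nmid m'+r$. So
$(m'+r)\bmod s$ is the last digit of a probe for $\theta$, shown in the role
for which it is reserved. It follows that $Y'(0)=\op\theta$, contrary to i).
\end{proof}

\subsection{One lane without matches forces a tower}

For the converse we may assume only that a \emph{single} lane has no match.
Indeed, one long chain is enough to keep a resolvent large.

\begin{definition}[regular words]
An admissible word $w$ on $\Z$ is \emph{$k$-regular} if there is a tower
$\tau_0,\dots,\tau_{k-1}$ such that:
\begin{enumerate}
\item[(R1)] the formula (\ref{e:can}) holds for $w_0,\dots,w_{k-1}$ and all
$m\in\Z$ with $s\nmid m$;
\item[(R2)] if $s\nmid m$, then $w_k(m)$ has digit $m\bmod s$;
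\item[(R3)] if $k>0$ and $m\equiv1\pmod s$, the cell $\gamma$ of $w_k(m)$
satisfies $\Ver(\tau_{k-1}(m),\gamma)$.
\end{enumerate}
\end{definition}

\begin{lemma}[detection lemma]\label{l:detect}
Let $w$ be $k$-regular. If some pair $w_k(m)$, $w_k(m+r)$ is faulty at distance
$r$, then every lane of $w$ has a match.
\end{lemma}

\begin{proof}
Fix a lane $j$. Choose a test $\theta$ with $r_\theta=r$ such that the pair is
in $A_\theta\times B_\theta$. Choose a lane $j'$ in which the letters
$w_k(m),\dots,w_k(m+r)$ are all shown as full symbols, and put
$\rho=(m+j')\bmod7$. By Lemma~\ref{l:tower}, the rows
$\tau_0,\dots,\tau_{k-1}$ have a common period $Q$ which is a power of two. The
numbers $s$, $7$ and $Q$ are pairwise coprime. So there is an integer $n$ with
\[
n\equiv d(\theta,\rho)\pmod s,\qquad n+j\equiv\rho\pmod7,\qquad
n\equiv m\pmod Q.
\]
We claim that $t=s^kn$, $t'=s^km$, $D=s^kr$ and $\theta'=\theta$ give a match.

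By (R2), lane $j$ shows a probe for $\theta$ at the positions
$t,t+s^k,\dots,t+D$. This gives i) and ii). It also gives iii) when
$s^k\mid\delta$, because $\blank$ lies below every full symbol.

Any other $\delta$ has the form $s^h(sv+i)$, with $h<k$ and $0<i<s$. By (R1),
the letter at $t+\delta$ is
\[
\bigl((s^{k-h-1}n+v)\bmod s,\ i,\ \tau_h(s^{k-h-1}n+v)\bigr).
\]
The letter at $t'+\delta$ is obtained by replacing $n$ with $m$. The two letters
have the same digit, and they have the same cell because $n\equiv m\pmod Q$.
Both are shown in role $\rho+\delta\equiv\rho+v+i\pmod7$.

If $h<k-1$, the upper digits also agree, and the symbols are equal. They are
equal, too, if $i$ is reserved for the common role.

In the remaining case $h=k-1$, so $0\le v<r$, and neither symbol is a mark. The
upper digit at $t+\delta$ is $d(\theta,\rho)+v$, which is reserved for
$\rho+v$. This is the role minus $i$, so $X_j(t+\delta)$ is partial. Hence
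$X_j(t+\delta)\sqsubseteq X_{j'}(t'+\delta)$.
\end{proof}

\begin{lemma}[forcing lemma]\label{l:force}
Let $w$ be an admissible word on $\Z$ in which some lane has no match. Then
$\M$ does not halt, and $w$ is not periodic.
\end{lemma}

\begin{proof}
Translation by a multiple of $7s$ preserves the hypothesis. We show by
induction that, for every $k$, some such translate of $w$ is $k$-regular. For
$k=0$ this is admissibility. Suppose that $w$ is $k$-regular. By
Lemma~\ref{l:detect}, $w_k$ has no faulty pair.

By (R2), requirement (H) applies to any two successive indices which are not
multiples of $s$. So there is a constant $b$, divisible by $s$, such that
$w_k(m)$ has address $(m+b)\bmod s^2$ whenever $s\nmid m$. We may choose $b$
divisible by $7$ as well. Replace $w(t)$ with $w(t-s^kb)$, and each $\tau_h(n)$
with $\tau_h(n-s^{k-h-1}b)$. The new rows form a tower, and (R1)--(R3) still
hold. Now $w_k(m)$ has address $m\bmod s^2$ whenever $s\nmid m$.

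By (H) at distance $1$, the letters $w_k(sn+1),\dots,w_k(sn+s-1)$ have a common
cell. Call it $\tau_k(n)$. By (H) at distance $2$, $\tau_k$ is a row. It
extends the tower, by (R3) if $k>0$ and by admissibility if $k=0$. Thus (R1)
holds for $k+1$.

Next let $s\nmid m$, and choose $r\in\{1,2\}$ such that the digit of
$w_{k+1}(m)=w_k(sm)$ is not $s-r$. We know that
\[
w_k(sm+r)=(m\bmod s,\ r,\ \tau_k(m)).
\]
Requirement (V) for these two letters gives (R2) and (R3) for $k+1$. The
induction is complete.

There are therefore towers of every finite height. By Lemma~\ref{l:tower},
$\M$ does not halt.

Finally, suppose that $w$ has a period $s^ku$, with $s\nmid u$. Take a
$k$-regular translate, and choose $m\in\{1,2\}$ with $s\nmid m+u$. By (R2), the
letters $w_k(m)$ and $w_k(m+u)$ have different digits, a contradiction.
\end{proof}

\section{From lanes to clauses}\label{s:clauses}

\subsection{The program of a machine}

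We use one constant $o$, and two binary predicates $L_x$ and $R_x$ for each
symbol $x$.

\begin{definition}[links]
A \emph{link} for the symbol $x$ has two \emph{junction} variables $y,y'$ and a
\emph{middle} variable $v$. It consists of the following atoms:
\begin{enumerate}
\item[i)] $L_z(y,v)$ and $R_z(v,y')$, for every $z\sqsubseteq x$;
\item[ii)] $L_x(y,o)$ if $x=\op\theta$ for some $\theta$, and $R_x(o,y')$ if
$x=\cl\theta$ for some $\theta$;
\item[iii)] if $x$ is full, $R_{\op\theta}(o,y')$ for every $\theta$ with $x$
in $A_\theta$, and $L_{\cl\theta}(y,o)$ for every $\theta$ with $x$ in
$B_\theta$.
\end{enumerate}
\end{definition}

Thus the link of an opening or closing mark contains one half of a detour
through $o$. The other half is offered by suitable full symbols. Note that if
$x\sqsubseteq x'$, the link for $x$ is contained in the link for $x'$ on the
same variables.

Let $w$ be an admissible word on $[1,n]$, where $7s\mid n$. We define
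\[
c_w\ =\ p(y_{0,0},\dots,y_{6,0})\longleftarrow p(y_{0,n},\dots,y_{6,n}),E_w.
\]
For each lane $j$ and position $t$, the list $E_w$ contains a link for
$X_j(t)$, with junctions $y_{j,t-1},y_{j,t}$ and middle $v_{j,t}$.

A \emph{segment} is an admissible word on $[1,7s]$. The linear program $P_\M$
consists of the clauses $c_w$ for all segments $w$. Admissibility and roles
have period $7s$. So the nonempty products of clauses of $P_\M$ are exactly the
clauses $c_w$ above, up to renaming and the order of $E_w$.

\begin{lemma}[rigidity lemma]\label{l:rigid}
If no lane of $w$ has a match, the identity is the only homomorphism from $c_w$
to itself.
\end{lemma}

\begin{proof}
Let $f$ be such a homomorphism. By their argument positions, junctions are
mapped to junctions, and middles to middles or to $o$. Consider a link for $x$,
with variables $y,v,y'$.

If $f(v)$ is the middle of a link for $x'$, then $f(y)$ and $f(y')$ are the
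left and right junctions of that link, and $x\sqsubseteq x'$.

If $f(v)=o$, call the link a \emph{break}. The atoms $L_x(f(y),o)$ and
$R_x(o,f(y'))$ must be present, which leaves two possibilities:
\begin{itemize}
\item $x=\op\theta$, and $f(y')$ is the junction after a full symbol in
$A_\theta$;
\item $x=\cl\theta$, and $f(y)$ is the junction before a full symbol in
$B_\theta$.
\end{itemize}

Both ends of every lane are fixed by $f$. So a lane without breaks is fixed
pointwise. Suppose that lane $j$ has a break. The junction before its first
break is fixed, and is followed by a mark rather than a full symbol. Hence the
first break is an opening mark. Symmetrically, the last break is a closing
mark. So some opening break is followed by a closing break, with no break in
between. The links between them are mapped to consecutive links of one lane.
This is a match of lane $j$, a contradiction.
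\end{proof}

\begin{lemma}[folding lemma]\label{l:fold}
Fix $l\ge1$. Consider the words $w$ which are concatenations of \emph{pieces}
of $l$ segments, each piece having a match in every lane, followed by a
remainder of fewer than $l$ segments. The clauses $c_w$ lie in finitely many
equivalence classes.
\end{lemma}

\begin{proof}
Take a match of lane $j$. Map the variables
\[
y_{j,t},\ v_{j,t+1},\ y_{j,t+1},\ \dots,\ y_{j,t+D-1}
\]
to the corresponding variables of lane $j'$, starting at $y_{j',t'}$. Map
$v_{j,t}$ and $v_{j,t+D}$ to $o$, and fix all other variables. This is a
homomorphism from $c_w$ to itself. The inner links are mapped correctly by
condition iii) of a match. For the opening link, the image of its $L$-atoms is
supplied by the link itself, and the image of its $R$-atom by the full symbol
at $t'$. The closing link is symmetric.

Choose one match for each lane in each piece. Different choices affect
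disjoint sets of links, so the maps combine into one simultaneous substitution
$f$, which is again a homomorphism. Let $c'$ be obtained from $c_w$ by
replacing with $o$ the middles of the two end links of each chosen match. There
is an evident homomorphism from $c_w$ to $c'$, and $f$ gives one from $c'$ to
$c_w$.

Group the non-recursive body atoms of $c'$ into components connected by shared
variables. Every lane is now broken in every piece. So each component lies in
one lane and within $2l$ consecutive segments. There are finitely many such
components up to renaming. At most $14$ components contain a variable of the
head or of the recursive atom. Among the others, keep one from each class of
variants, and map the rest of the class onto it. The resulting clause is
equivalent to $c_w$, and its size is bounded independently of $w$.
\end{proof}

\begin{lemma}[machine lemma]\label{l:machine}
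$S(P_\M)$ is always a torsion monoid. It is finite if and only if $\M$ halts.
\end{lemma}

\begin{proof}
Let $u$ be a nonempty sequence of segments. By Lemma~\ref{l:force}, the word
obtained by repeating $u$ in both directions has a match in every lane. A match
involves finitely many positions, so the same holds for some finite power of
$u$. Using this power as a piece in Lemma~\ref{l:fold}, we see that $c_u$ has
finitely many inequivalent powers.

Suppose that $\M$ halts. We claim that, for some $l$, every sequence of $l$
segments has a match in every lane. Otherwise a fixed lane would have no match
in arbitrarily long sequences. There are finitely many segments, so K\"onig's
lemma, applied to central parts of these sequences, would give an admissible
word on $\Z$ with no match in that lane. This contradicts
Lemma~\ref{l:force}. Now Lemma~\ref{l:fold} covers all nonempty products, and
$S(P_\M)$ is finite.

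Suppose that $\M$ does not halt. By Lemma~\ref{l:tower} there is an infinite
tower. Consider the prefixes $w$ of its canonical word whose lengths are
multiples of $7s$. By Lemmas~\ref{l:nomatch} and~\ref{l:rigid}, each $c_w$ has
only the identity homomorphism to itself. If two of these clauses were
equivalent, the homomorphisms between them would be mutually inverse. This is
impossible, because they have different numbers of variables. So $S(P_\M)$ is
infinite.
\end{proof}

\subsection{Two clauses suffice}

\begin{lemma}[two-clause lemma]\label{l:two}
From $\M$ one can compute a linear program $P'_\M$, with two clauses and no
constants, such that $S(P'_\M)$ is a torsion monoid, and is finite if and only
if $\M$ halts.
\end{lemma}

\begin{proof}
Let the clauses of $P_\M$ be $p(\bar x_i)\longleftarrow p(\bar y_i),E_i$, for
$0\le i<g$, with disjoint variables. Take new variables $z_i$, called
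\emph{tags}. Let $E'_i$ be $E_i$ with $o$ replaced by $z_i$, and with $z_i$
added as an extra argument to every atom. Put $\bar u_i=(z_i,\bar x_i)$ and
$\bar v_i=(z_i,\bar y_i)$. The two clauses are
\begin{align*}
\mathit{rot}&=p'(\bar u_0,\dots,\bar u_{g-1})\longleftarrow
p'(\bar u_{g-1},\bar u_0,\dots,\bar u_{g-2}),\\
\mathit{step}&=p'(\bar u_0,\dots,\bar u_{g-1})\longleftarrow
p'(\bar v_0,\dots,\bar v_{g-1}),E'_0,\dots,E'_{g-1}.
\end{align*}

In a product $c$ of these clauses, each group of eight arguments keeps its tag.
The atoms with tag $z_i$, together with this group in the head and in the
recursive atom, form a tagged copy of a product $c^{(i)}$ of clauses of $P_\M$.
Different copies share no variables. The groups of the recursive atom are
rotated by the number of occurrences of $\mathit{rot}$, modulo $g$.

Homomorphisms preserve tags, since tags occur in the head. So two products are
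equivalent exactly when they have the same rotation and their parts $c^{(i)}$
are equivalent for every $i$. Hence $S(P'_\M)$ is finite if $S(P_\M)$ is. The
converse holds because every product of clauses of $P_\M$ occurs as $c^{(0)}$:
before each $\mathit{step}$, rotate the group of $z_0$ to the desired place.

Finally, $c^g$ has no net rotation. The parts of its powers are therefore
powers of its parts, and they lie in finitely many classes by
Lemma~\ref{l:machine}. So $S(P'_\M)$ is a torsion monoid. The same lemma gives
the assertion about halting.
\end{proof}

\section{Undecidability of loop check completeness}\label{s:main}

The final results hold for each of the following classes of linear programs:
\begin{enumerate}
\item[(C1)] programs with two clauses and no constants, the arity of the
recursive predicate being unrestricted;
\item[(C2)] programs with any number of clauses, one constant, a recursive
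predicate of arity seven, and all other predicates binary.
\end{enumerate}

\begin{theorem}[finiteness is undecidable]\label{t:fin}
In each of the classes (C1) and (C2), deciding whether $S(P)$ is finite is
$\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas~\ref{l:two} and~\ref{l:machine}. For membership,
$S(P)$ is finite exactly when, for some $n$, every product of $n$ clauses is
equivalent to a shorter product. For each $n$ this is decidable.
\end{proof}

\begin{theorem}[completeness is undecidable]\label{t:compl}
In each of the classes (C1) and (C2), both of the following problems are
$\Sigma^0_1$-complete:
\begin{enumerate}
\item[i)] whether $\EVR$ is reduction complete for $P$ with respect to the
leftmost rule;
\item[ii)] whether $\EVR$ is reduction complete for $P^+$ with respect to the
queue rule.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:compl}, each property is equivalent to finiteness of $S(P)$.
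Apply Theorem~\ref{t:fin}.
\end{proof}

Completeness of $\EVR$ is usually proved by bounding the length of resolvents.
In general, such a bound cannot be computed even when it is known to exist.

\begin{corollary}[no computable bound]
In neither class is there a computable function $F$ with the following
property. Whenever $\EVR$ is reduction complete for $P$ with respect to the
leftmost rule, the reduced resolvents in fully reduced leftmost derivations of
ground atomic goals have at most $F(P)$ atoms.
\end{corollary}

\begin{proof}
Suppose that $F$ exists. Run the semidecision procedure of Theorem~\ref{t:fin},
and in parallel search for such a resolvent with more than $F(P)$ atoms. If
$S(P)$ is finite, only the first search succeeds. If $S(P)$ is infinite, only
the second does, because the unpruned derivation in Lemma~\ref{l:compl}-iii)
must have resolvents of unbounded length. This would decide finiteness.
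\end{proof}

\begin{theorem}[failure of the Burnside property]\label{t:burn}
Each of the classes (C1) and (C2) contains a program $P$ such that $S(P)$ is an
infinite torsion monoid. For this program, $\EVR$ is not reduction complete
with respect to the leftmost rule. Yet it prunes every infinite fully reduced
leftmost derivation whose sequence of clauses is ultimately periodic.
\end{theorem}

\begin{proof}
Let $\M$ have one state and one transition, which increments a counter. Apply
Lemmas~\ref{l:two} and~\ref{l:machine}, and then parts ii) and iii) of
Lemma~\ref{l:compl}.
\end{proof}

\section{Conclusions}

Goal reduction was introduced to bring more function free programs within the
reach of the equality loop check. We have shown that, with full reduction and
under either the leftmost or the queue rule, this reach has no decidable
description. Every decidable sufficient condition must therefore miss programs
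for which the check is complete. Under the leftmost rule it must miss some
with only two linear clauses. Nor is it enough to examine derivations which
repeat a fixed sequence of clauses, since all of them may be pruned while an
aperiodic derivation survives.

The underlying results concern only unfolding and equivalence of conjunctive
queries. Monoids generated by two linear Datalog rules have an undecidable
finiteness problem, and they can be infinite torsion monoids. We have not tried
to minimise the arity, and we do not know the least arity for which either
phenomenon occurs.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bol, R.N., Apt, K.R. and Klop, J.W. (1991). An analysis of loop checking
mechanisms for logic programs. \emph{Theoretical Computer Science} 86, 35--79.
\item Chandra, A.K. and Merlin, P.M. (1977). Optimal implementation of
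conjunctive queries in relational data bases. \emph{Proc.\ STOC}.
\item Durand, B., Romashchenko, A. and Shen, A. (2012). Fixed-point tile sets
and their applications. \emph{Journal of Computer and System Sciences} 78.
\item Ferrucci, F., Pacini, G. and Sessa, M.I. (1995). Redundancy elimination
and loop checks for logic programs. \emph{Information and Computation} 119.
\item Ferrucci, F., Pacini, G. and Sessa, M.I. (2001). On redundancy
elimination tolerant scheduling rules. \emph{Theory and Practice of Logic
Programming} 1. arXiv:cs/0004006.
\item Gaifman, H., Mairson, H., Sagiv, Y. and Vardi, M.Y. (1993). Undecidable
optimization problems for database logic programs. \emph{Journal of the ACM}
40.
\item Gillibert, P. (2014). The finiteness problem for automaton semigroups is
undecidable. \emph{International Journal of Algebra and Computation} 24.
\item Hillebrand, G.G., Kanellakis, P.C., Mairson, H.G. and Vardi, M.Y. (1995).
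Undecidable boundedness problems for Datalog programs. \emph{Journal of Logic
Programming} 25.
\item Ioannidis, Y.E. and Wong, E. (1991). Towards an algebraic theory of
recursion. \emph{Journal of the ACM} 38.
\item Jacobs, K. and Keane, M. (1969). 0-1-sequences of Toeplitz type.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 13.
\item Joyner, W.H. (1976). Resolution strategies as decision procedures.
\emph{Journal of the ACM} 23.
\item Kari, J. (2007). The tiling problem revisited. \emph{Proc.\ Machines,
Computations, and Universality}.
\item Mandel, A. and Simon, I. (1977). On finite semigroups of matrices.
\emph{Theoretical Computer Science} 5.
\item Marcinkowski, J. (1999). Achilles, Turtle, and undecidable boundedness
problems for small DATALOG programs. \emph{SIAM Journal on Computing} 29,
231--257.
\item McNaughton, R. and Zalcstein, Y. (1975). The Burnside problem for
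semigroups. \emph{Journal of Algebra} 34.
\item Minsky, M.L. (1967). \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.
\item Simon, I. (1978). Limited subsets of a free monoid. \emph{Proc.\ FOCS}.
\item Vardi, M.Y. (1988). Decidability and undecidability results for
boundedness of linear recursive queries. \emph{Proc.\ PODS}.
\end{list}

\end{document}
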